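# Recovering the Kinematics and Global Dynamics of Robotic Manipulators from Local Joint Torques

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what joint torques reveal about a serial revolute manipulator whose kinematics and inertias are both unknown. For every such arm, including those with parallel or intersecting axes, we find all geometries that can produce its inverse dynamics. The axis directions are always determined up to a rotation. Outside one explicit degenerate class, the axes up to the last unbalanced joint are determined up to similarity, and the remaining axes can be placed anywhere. For a generic arm, the magnitude of gravity fixes the scale and leaves only a mirror ambiguity. This information is also local. Torques near a single pose, with at most two joints displaced at a time, determine the dynamics on the entire workspace, with constants polynomial in the number of joints. As a consequence, a small random dither along an arbitrary trajectory suffices to learn the dynamics uniformly, and to recover the axes, in polynomial time.**

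***Index Terms*—Identifiability, Inverse Dynamics, Kinematic Calibration, System Identification.**

## I. Introduction

Model-based control needs an inverse dynamics model that is accurate throughout the workspace, yet training data occupy only a thin part of it. When the kinematics are also unknown, two questions arise. Do joint torques determine the robot? Do torques recorded in one place determine the torques everywhere else?

Earlier work falls into two groups. *Rigid-body methods* take the kinematics as given and estimate inertial parameters by linear regression [2]. Their identifiability theory is complete [3], [4], but it does not compare robots of different geometry. Lutter *et al.* [5] fitted kinematic and inertial parameters jointly by gradient descent and reported success on two small systems, without an identifiability or convergence theorem.

*Learning-based methods* avoid kinematics altogether. Cheng *et al.* [1], whose paper is our starting point, observed that rigid-body methods tolerant of unknown kinematics still rely on an external sensor. They placed the dynamics of all $N$-joint arms in one reproducing kernel Hilbert space of dimension $O(N^25^N)$. The polynomial kernels of [6], [7] develop this approach and also have exponential dimension. As discussed in [1], the remaining obstacle is that trajectory data are dependent and cannot cover the state space. Membership in such a space does not remove this obstacle. For example, $\ddot q_1\prod_i\sin q_i$ belongs to the space of [1], is exponentially small near $q=0$, and is of order one elsewhere.

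We answer both questions for serial revolute arms, with no genericity assumption.

- Theorem 1 lists exactly the geometries compatible with a given inverse dynamics. A generic arm can therefore be calibrated, up to its mirror image, from joint torques and encoders alone.
- Theorem 2 shows that $O(N^3)$ states near any pose control the dynamics everywhere. Only two joints are displaced at a time, and this number is optimal.
- Theorem 3 gives a polynomial-time learner with a uniform error bound along any dithered trajectory, under noise and unknown friction.

To our knowledge, none of these statements was previously known. We use several established ideas: the product of exponentials [8], augmented bodies [9], pseudo-inertia matrices [10], and instrumental variables [11]. Ma and Hollerbach [12] obtained composite mass moments by rotating single joints. The principle that a product of invertible matrices is determined by terms involving few variables appears in polynomial identity testing [13].

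Section II proves the classification and the extrapolation theorem. Section III presents the learner. Section IV discusses the scope of the results, and Section V concludes.

## II. Geometric Content of Rigid-Body Dynamics

We write $e_j$ for the $j$th standard basis vector of $\mathbb R^N$ and $\mathrm i=\sqrt{-1}$. Dot and cross products are extended *bilinearly* to $\mathbb C^3$. The norm $|\cdot|$ is Euclidean for spatial vectors, and is the largest absolute entry for joint-space vectors and matrices. Its supremum over all poses $q$ is $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants, and "parallel" includes antiparallel.

### A. Euler-Lagrange Formulation

An *arm* is described at $q=0$. Axis $i$ passes through $p_i$ and has unit direction $z_i$. Link $k$ has a finite, compactly supported mass distribution $\mu_k$, and $g$ is the gravitational acceleration. The oriented axes and $g$ form the *geometry*. Any other pose can also serve as the reference.

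Let $E_i(t)$ be the rotation by $t$ about $z_i$, and put

$$R_0=I,\quad R_i=E_1(q_1)\cdots E_i(q_i),\quad D_i=R_i-R_{i-1},\quad Z_i=R_iz_i .$$

Then $D_iz_i=0$, and a point $x$ of link $k$ moves to

$$X_k(q,x)=x+\sum_{j\le k}D_j(x-p_j).\tag{1}$$

The inertia matrix, gravity torque, and inverse dynamics are

$$M_{ij}=\sum_k\int\partial_iX_k\cdot\partial_jX_k\,d\mu_k,\qquad G_i=-\sum_k\int g\cdot\partial_iX_k\,d\mu_k,\tag{2}$$

$$f_i=\sum_jM_{ij}\ddot q_j+\sum_{j,k}\left(\partial_kM_{ij}-\tfrac12\partial_iM_{jk}\right)\dot q_j\dot q_k+G_i.\tag{3}$$

Thus $f$ and $(M,G)$ determine each other. In each angle, $M$ is a trigonometric polynomial of degree at most two, and $G$ is the gradient of one of degree at most one. In particular, $\|\partial_kM\|_\infty\le2\|M\|_\infty$ by Bernstein's inequality.

The dynamics depend on $\mu_k$ only through the pseudo-inertia

$$\Pi(\mu_k)=\int\binom x1\binom x1^Td\mu_k .$$

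An arm is *solid* if every $\Pi(\mu_k)$ is positive definite, that is, if no link lies in a plane. Every positive definite $4\times4$ matrix is a pseudo-inertia [10].

Let $\nu_k=\mu_k+\dots+\mu_N$. The *unbalance* $h_k$ is the component of $\int(x-p_k)\,d\nu_k$ orthogonal to $z_k$. It vanishes exactly when the center of mass of $\nu_k$ lies on axis $k$.

**Definition 1**

*For $\mathbf z=(z_1,\dots,z_N)$, let $\mathcal M(\mathbf z)$ and $\mathcal G(\mathbf z)$ be the real linear spans of $M$ and $G$, respectively, over all arms with directions $\mathbf z$.*

These spaces are small. By (1) and (2), $\dot q^TM\dot q$ is an integral of forms $|\sum_j\dot D_jy_j|^2$ with $y\in\bigoplus_jz_j^\perp$. Each such form comes from an arm whose only mass is a unit point mass at the origin on link $N$, with $p_j=-y_j$. Letting $y$ run over a basis and its pairwise sums gives $N(2N+1)$ explicit arms spanning $\mathcal M(\mathbf z)$. Letting $y$ and $g$ run over bases gives $6N$ arms spanning $\mathcal G(\mathbf z)$.

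For quantitative statements, fix $\Lambda\ge2$ and $0<r\le1$. An arm is *$\Lambda$-bounded* if its total mass, $|g|$, all $|p_i|$, and all $|x|$ on its links are at most $\Lambda$, and $M_{jj}(q)\ge1/\Lambda$ for all $j,q$. Every solid arm is $\Lambda$-bounded for some $\Lambda$. We write

$$A\lesssim B\quad\text{if}\quad A\le(\Lambda N/r)^cB\ \text{ for an absolute constant }c .$$

Let $\alpha_i\in[0,\pi]$ be the twist angle between $z_i$ and $z_{i+1}$. Let $\rho$ be the smallest *nonzero* $\sin\alpha_i$, with $\rho=1$ if there is none, and set

$$\omega(\varepsilon)=\min\{\varepsilon^{1/3},\ \varepsilon/\rho^2\}.$$

The *probe set* $\mathcal P\subset\mathbb R^N$ consists of the vectors with at most two nonzero entries, each in $\{\pm r/2,\pm r\}$. It has at most $8N^2$ elements.

Trigonometric interpolation at the five nodes $0,\pm r/2,\pm r$ has weights bounded by $Cr^{-4}$. Hence, if $v$ has at most two nonzero entries, $M(a+v)$ is a linear combination of 25 or fewer values $M(a+u)$, $u\in\mathcal P$. The weights are independent of $a$ and bounded by $Cr^{-8}$. The same holds for $G$.

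### B. Harmonics of a Single Joint

Fix a joint $k$ and a unit vector $n\perp z_k$. Put

$$\chi=n+\mathrm i\,z_k\times n,\qquad \eta=\bar\chi\cdot h_k,\qquad \zeta_i=R_{k-1}^TZ_i,\qquad w_i=\chi\cdot\zeta_i\quad(i\le k).$$

Then $|\eta|=|h_k|$, $|w_i|=|\zeta_i\times z_k|$, and $\zeta_k=z_k$.

**Lemma 1**

*Let $M\in\mathcal M(\mathbf z)$ and $G\in\mathcal G(\mathbf z)$. There are coefficients $J\in\mathbb R$, $\kappa\in\mathbb C$, and $P_1,\dots,P_{k-1},\Gamma\in\mathbb C^3$ such that, for $q_{k+1}=\dots=q_N=0$ and $i,j\le k$,*

$$\begin{aligned}M_{ij}&=M^0_{ij}+\operatorname{Re}(\mathrm e^{-\mathrm iq_k}F_{ij})+\operatorname{Re}(\mathrm e^{-2\mathrm iq_k}\kappa w_iw_j),\\ G_k&=\operatorname{Re}(-\mathrm i\,\mathrm e^{-\mathrm iq_k}\chi\cdot R_{k-1}^T\Gamma).\end{aligned}\tag{4}$$

*Here $M^0_{ij}$ is independent of $q_k$, $M^0_{ik}=J\,\zeta_i\cdot z_k$, and*

$$F_{ij}=\chi\cdot(V_i\times\zeta_j+V_j\times\zeta_i),\qquad V_i=R_{k-1}^T\sum_{l<k}(\partial_iD_l)P_l.\tag{5}$$

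*For a single arm, one can take, with some $\gamma\in\mathbb C$,*

$$P_j=\eta(p_k-p_j)+\gamma z_k,\qquad\Gamma=-\eta g.\tag{6}$$

*Proof:* By linearity, it suffices to treat one arm. Links $k,\dots,N$ move as the single body $\nu_k$. Write a point of this body as $x=p_k+\theta z_k+y$ with $y\perp z_k$, and let $\psi=\bar\chi\cdot y$. Then

$$Y:=E_k(q_k)y=\operatorname{Re}(\mathrm e^{-\mathrm iq_k}\psi\chi),\qquad R_{k-1}^T\partial_iX_k=v_i+\zeta_i\times Y,$$

where $v_i=R_{k-1}^T\sum_{l<k}(\partial_iD_l)(p_k+\theta z_k-p_l)$. The integrand of $M_{ij}$ is

$$v_i\cdot v_j+Y\cdot(v_i\times\zeta_j+v_j\times\zeta_i)+|\psi|^2\zeta_i\cdot\zeta_j-(\zeta_i\cdot Y)(\zeta_j\cdot Y).$$

Integration gives the formula for $M_{ij}$, with

$$J=\int|\psi|^2d\nu_k,\qquad\kappa=-\tfrac12\int\psi^2d\nu_k,\qquad\gamma=\int\psi\theta\,d\nu_k.$$

Earlier links contribute terms that are independent of $q_k$ and vanish for $j=k$. The value of $M^0_{ik}$ follows from $v_k=0$ and $z_k\cdot Y=0$. Finally, $G_k=-g\cdot R_{k-1}\partial_k\int Y\,d\nu_k$, which is the second formula in (4). □

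Apply the lemma with $k=j$, taking $(0,\dots,0,q_{j+1},\dots,q_N)$ as the reference pose. For every arm, $M_{jj}$ then depends only on $q_{j+1},\dots,q_N$, and

$$\overline M_{ij}(q):=\frac1{2\pi}\int_0^{2\pi}M_{ij}(q+te_j)\,dt=M_{jj}(q)\,Z_i(q)\cdot Z_j(q),\qquad i\le j.\tag{7}$$

Thus the constant harmonic displays the angles between the axes. By (6), the first harmonic involves their positions. The next lemma shows that the positions can be separated from everything else, uniformly even when axes are nearly parallel. Put

$$s_k=\max_{i\le k}|z_i\times z_k|,\qquad\|V\|_s=|\chi\cdot V|+s_k|z_k\cdot V|+s_k^2|\bar\chi\cdot V|.$$

**Lemma 2**

*Let $M\in\mathcal M(\mathbf z)$ and $G\in\mathcal G(\mathbf z)$ satisfy $|M(q)|,|G(q)|\le\varepsilon$ whenever $q$ has at most two nonzero entries. Then any coefficients as in Lemma 1 satisfy*

$$|J|,\quad s_k^2|\kappa|,\quad\|\Gamma\|_s,\quad\|z_j\times P_j\|_s\ \le\ C\varepsilon\qquad(j<k).$$

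*Proof:* See Appendix A. □

We also need to recover the directions from noisy values collected at arbitrary poses $a_1,\dots,a_T$. Call matrices $\tilde M_t(u)$ *$\varepsilon$-accurate* if

$$\Big|\frac1T\sum_{t=1}^T\mathrm e^{\mathrm i\sigma\cdot a_t}\big(\tilde M_t(u)-M(a_t+u)\big)\Big|\le\varepsilon\quad\text{for all }u\in\mathcal P,\ \sigma\in\{-1,0,1\}^N.\tag{8}$$

**Lemma 3**

*Given $\varepsilon\ge0$, $\Lambda$, the poses $a_t$, and $\varepsilon$-accurate matrices for a $\Lambda$-bounded arm, a deterministic algorithm computes unit vectors $\hat{\mathbf z}$ in $T\operatorname{poly}(N)$ operations such that*

$$\max_i|\hat z_i-Qz_i|\lesssim\omega(\varepsilon)\quad\text{for some }Q\in SO(3).$$

*Proof:* See Appendix B. □

Rotate the arm by $Q$, and then replace its directions by $\hat{\mathbf z}$, keeping the points $p_i$, the masses, and $g$. By Rodrigues' formula, each $E_i(t)$ changes by $\lesssim\omega(\varepsilon)$. By (1) and (2), this *comparison arm* satisfies

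$$M^*\in\mathcal M(\hat{\mathbf z}),\quad G^*\in\mathcal G(\hat{\mathbf z}),\quad\|M^*-M\|_\infty+\|G^*-G\|_\infty\lesssim\omega(\varepsilon).\tag{9}$$

### C. Classification of Arms with the Same Inverse Dynamics

**Definition 2**

*Let $b_0$ be the largest $k$ with $h_k\ne0$, or zero if there is none. The arm is* degenerate *if $b_0=0$, or if axes $1,\dots,b_0$ have a common point and $g\times z_i=0$ for all $i\le b_0$. Its* depth *is $b=0$ if it is degenerate, and $b=b_0$ otherwise.*

**Theorem 1**

*Consider a solid arm of depth $b$. A geometry $(z_i',p_i',g')$ belongs to some solid arm with the same inverse dynamics if and only if, after a rotation of space, $z_i'=z_i$ for all $i$ and the applicable condition below holds.*

1. *If $b=0$, there is no further condition.*
2. *If $b\ge1$ and axes $1,\dots,b$ are not all parallel, there are $\lambda\in\mathbb R\setminus\{0\}$ and $c\in\mathbb R^3$ such that $x\mapsto\lambda x+c$ maps each of these axes onto its primed counterpart, and $g'=\lambda g$.*
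3. *If $b\ge1$ and axes $1,\dots,b$ are all parallel, the same holds after projecting these axes and gravity to the plane $z_b^\perp\cong\mathbb C$, with $\lambda\in\mathbb C\setminus\{0\}$ and $c\in\mathbb C$.*

*In particular, the positions of axes $b+1,\dots,N$ are unconstrained.*

*Proof: Necessity.* Apply Lemma 3 with $T=1$, $a_1=0$, and $\varepsilon=0$. Both arms give the same input, so their directions agree after a rotation.

Suppose $b\ge1$. Apply Lemma 2 with $k=b$ and $\varepsilon=0$ to $M-M'$ and $G-G'$, using the differences of the coefficients (6). Note that $\eta\ne0$.

If $s_b>0$, then $\|\cdot\|_s$ is a norm. With $d=\eta p_b-\eta'p_b'+(\gamma-\gamma')z_b$, we obtain

$$\eta g=\eta'g',\qquad z_j\times(\eta p_j-\eta'p_j'-d)=0\quad(j\le b),$$

the case $j=b$ being automatic. If $\eta'=0$, then $g=0$ and axes $1,\dots,b$ all contain $\operatorname{Re}(d/\eta)$, so the arm would be degenerate. We may therefore put $\lambda=\eta/\eta'$ and $c=-d/\eta'$, which gives

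$$g'=\lambda g,\qquad z_j\times(p_j'-\lambda p_j-c)=0 .$$

If $\operatorname{Im}\lambda\ne0$, the imaginary parts give $g=0$ and the common point $-\operatorname{Im}c/\operatorname{Im}\lambda$, again a contradiction. So $\lambda$ is real, and the real parts give condition 2.

If $s_b=0$, Lemma 2 gives

$$\eta\,\chi\cdot g=\eta'\chi\cdot g',\qquad\eta\,\chi\cdot(p_j-p_b)=\eta'\chi\cdot(p_j'-p_b')\quad(j\le b).$$

The left sides are not all zero, because the arm is not degenerate. Hence $\eta'\ne0$. Condition 3 holds with $\lambda=\eta/\eta'$, in the coordinate $x\mapsto\chi\cdot x$.

*Sufficiency.* We split the arm into a head and a tail, transform the head, and rebuild the tail.

For $k>b_0$, choose $p_k$ to be the center of mass of $\nu_k$, which lies on axis $k$. Augment link $k$ by a point mass at $p_{k+1}$ equal to the mass of $\nu_{k+1}$, adding nothing if $k=N$. The augmented link has the same mass and center as $\nu_k$. Let $K_k\succ0$ be its second moment about $p_k$.

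The Lagrangian of this augmented link equals $\frac12\operatorname{tr}(\dot R_kK_k\dot R_k^T)$ plus that of its total mass concentrated at $p_k$. The point $p_k$ also moves with link $k-1$. Induction from the tip therefore gives, up to a constant,

$$L=L_{\rm head}+\tfrac12\sum_{k>b_0}\operatorname{tr}(\dot R_kK_k\dot R_k^T),\tag{10}$$

where the head is the solid arm formed by the first $b_0$ links, with the last one augmented.

If the arm is degenerate and $b_0>0$, let $o$ be the common point of the head axes. For $k\le b_0$ we have $X_k=o+R_k(x-o)$ and $R_k^Tg=g$. Hence $L_{\rm head}$ is itself a sum of trace terms with $K_k\succ0$, plus a constant. In all cases, then, (10) holds with $b$ in place of $b_0$.

Under condition 2, let $S=\lambda I$. Under condition 3, let $S=|\lambda|E_b(\arg\lambda)$. In either case $S$ commutes with $R_1,\dots,R_b$. Map the head by $x\mapsto Sx+c$, divide its masses by $|\lambda|^2$, and replace $g$ by $Sg$. By (1) and (2), its dynamics do not change, and it now has the required axes. Under condition 3, the difference $g'-Sg$ is parallel to all head axes and exerts no torque on the head.

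It remains to realize the tail at the prescribed points $p_k'$. For $k>b$, give augmented link $k$ the mass $(N-k+1)m$, center $p_k'$, and central second moment $K_k$, where $m>0$. Subtract the point mass $(N-k)m$ at $p_{k+1}'$. In coordinates centered at $p_k'$, the remaining pseudo-inertia is

$$\begin{pmatrix}K_k+O(m)&O(m)\\O(m)&m\end{pmatrix}.$$

By a Schur complement, it is positive definite for small $m$. If $0<b<N$, also subtract the mass $(N-b)m$ at $p_{b+1}'$ from the last head link, which remains solid for small $m$. The resulting solid arm has the prescribed geometry. The derivation of (10), applied to it, shows that it has the original dynamics. □

**Corollary 1**

*Suppose a solid arm has $h_N\ne0$, its axes are not all parallel, and $|g|>0$ is known. Then its inverse dynamics determine all axes and the gravity vector up to a rigid motion and the mirror operation $(z_i,p_i,g)\mapsto(z_i,-p_i,-g)$. Neither ambiguity can be removed.*

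*Proof:* Here $b=N$, and $|g'|=|g|$ in condition 2 is equivalent to $\lambda=\pm1$. □

### D. Extrapolation from a Single Pose

**Proposition 1**

*For every $\mathbf z$, every pose $a$, and all $M\in\mathcal M(\mathbf z)$ and $G\in\mathcal G(\mathbf z)$,*

$$\|M\|_\infty\le\frac{CN^5}{r^8}\max_{u\in\mathcal P}|M(a+u)|,\qquad\|G\|_\infty\le\frac{CN^3}{r^8}\max_{u\in\mathcal P}|G(a+u)-G(a)|.$$

*Proof:* Taking $a$ as the reference pose replaces $\mathbf z$ by $(Z_i(a))_i$, so assume $a=0$. The function $G_k(te_k)$ has mean zero in $t$, so its differences from $G_k(0)$ also bound $G_k(0)$. By interpolation, it thus suffices to prove $\|M\|_\infty\le CN^5\varepsilon$ and $\|G\|_\infty\le CN^3\varepsilon$ under the hypothesis of Lemma 2. Either of $M$ and $G$ may be taken to be zero there.

Fix $k$. Since $D_jz_j=0$, we may assume $P_j\cdot z_j=0$. Lemma 2 and (A2) then give $\|P_j\|_s\le C\varepsilon$. Since $D_j$ has degree at most one in each angle,

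$$\partial_iD_j(q)=\tfrac12\big[D_j(q+\tfrac\pi2e_i)-D_j(q-\tfrac\pi2e_i)\big].$$

Thus $V_i(q)$ is a sum of at most $4N$ terms $\pm\frac12QP_j$, where $Q$ is a product of at most $2N$ rotations about $z_1,\dots,z_{k-1}$. By (A2), at every pose,

$$\|V_i\|_s\le CN^3\varepsilon,\qquad|w_i|\le3Ns_k,\qquad\|R_{k-1}^T\Gamma\|_s\le CN^2\varepsilon.$$

Formula (A3) now gives $|F_{ij}|\le CN^4\varepsilon$. Also $|\kappa w_iw_j|\le CN^2\varepsilon$.

Write $q^{[k]}=(q_1,\dots,q_k,0,\dots,0)$. For $i\le j$,

$$M_{ij}(q)=M_{ij}(q^{[j]})+\sum_{k>j}\big[M_{ij}(q^{[k]})-M_{ij}(q^{[k-1]})\big].$$

Apply (4) to each term. In the first, $|M^0_{ij}|\le|J|$. In each bracket, $M^0_{ij}$ cancels. Every term is therefore at most $CN^4\varepsilon$, which proves the first bound.

For the second, write $G=\nabla U$. By (4), $|G_k(q^{[k]})|\le CN^2\varepsilon$. Integrating one angle at a time gives $|U(q)-U(0)|\le CN^3\varepsilon$, and Bernstein's inequality bounds $G$. □

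Let $\mathcal X$ be the set of all states with $|\dot q|,|\ddot q|\le\Lambda$ and unrestricted $q$.

**Theorem 2**

*Let $a$ be any pose. Suppose two $\Lambda$-bounded arms, with arbitrary geometries, satisfy $|f-f'|\le\varepsilon\le1$ at the at most $16N^3$ states*

$$(a+u,\ 0,\ \pm re_j),\qquad u\in\mathcal P,\quad1\le j\le N.$$

*Then $\sup_{\mathcal X}|f-f'|\lesssim\omega(\varepsilon)$, where $\rho$ is the smaller of its values for the two arms.*

*Proof:* On $a+\mathcal P$ we have $|M-M'|\le\varepsilon/r$ and $|G-G'|\le\varepsilon$. The matrices $M(a+u)$ are therefore $(\varepsilon/r)$-accurate for both arms, with $T=1$. Lemma 3 returns one list $\hat{\mathbf z}$, and (9) provides two comparison arms with these directions. Their inertia matrices and gravity torques differ by $\lesssim\omega(\varepsilon)$ on $a+\mathcal P$. By Proposition 1, the same holds everywhere. Now use (9), (3), and Bernstein's inequality. □

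**Proposition 2**

*There are solid arms with different dynamics whose $M$ and $G$ agree whenever at most one joint angle is nonzero.*

*Proof:* Let $\mathsf x,\mathsf y,\mathsf z$ be the standard spatial basis. Take $N=3$, $g=0$, $z_1=z_3=\mathsf z$, $z_2=\mathsf x$, and $p_2=p_3=0$. Let link 1 be a uniform unit ball of unit mass centered at $p_1$, and set

$$\Pi(\mu_3)=\begin{pmatrix}2I&h\\h^T&1\end{pmatrix},\qquad\Pi(\mu_2)=4I-\Pi(\mu_3).$$

Use $(p_1,h)=(\mathsf y,\mathsf x)$ for the first arm and $(\mathsf x,-\mathsf y)$ for the second. By (2), the nonzero entries of $M'-M$, up to symmetry, are

$$\begin{aligned}(M'-M)_{11}&=-2(1-\cos q_2)\sin q_3,\\(M'-M)_{12}&=\sin q_2\,(1-\cos q_3),\\(M'-M)_{13}&=(1-\cos q_2)\sin q_3.\end{aligned}$$

They all vanish if $q_2=0$ or $q_3=0$. □

## III. Learning Along an Arbitrary Trajectory

At sampling instant $t$, a nominal state $(a_t,\dot a_t,\ddot a_t)\in\mathcal X$ and an unobserved disturbance $\phi_t$, with $|\phi_t|\le\Lambda$, are chosen. Both may depend arbitrarily on the past. Independently, the learner draws a uniform dither

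$$(u_t,j_t,\vartheta_t)\in\mathcal P\times\{1,\dots,N\}\times\{\pm1\}.$$

It observes the nominal state and the torque

$$\tau_t=f(a_t+u_t,\ \dot a_t,\ \ddot a_t+\vartheta_tre_{j_t})+\phi_t+n_t.\tag{11}$$

Conditionally on all preceding choices, the noise satisfies $|\mathbb En_t|\le\beta$ and $\mathbb E\exp(|n_t|^2/\Lambda^2)\le2$. The bounds $\Lambda$ and $\beta$ are known.

The dither does not change the velocity. Hence $\phi_t$ can include any bounded velocity-dependent friction, including discontinuous Coulomb friction. The nominal poses need not repeat or explore, and they may all be equal.

Define

$$\tilde\tau_t(u)=|\mathcal P|\,\mathbf 1[u_t=u]\,\tau_t,\qquad\tilde M_t(u)=\frac Nr\,\vartheta_t\,\tilde\tau_t(u)\,e_{j_t}^T.$$

The learner uses $2T$ observations in three steps.

1. Apply Lemma 3 to the first $T$ observations to obtain $\hat{\mathbf z}$.
2. On the last $T$ observations, find $\hat M\in\mathcal M(\hat{\mathbf z})$ by least squares, fitting $\hat M(a_t+u)$ to $\tilde M_t(u)$ for all $u\in\mathcal P$.
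3. Let $I_t(u)$ be the torque (3) at $(a_t+u,\dot a_t,\ddot a_t)$, computed from $\hat M$ with zero gravity. On the same observations, find $\hat G\in\mathcal G(\hat{\mathbf z})$ by least squares, fitting
$$\hat G(a_t+u)-\hat G(a_t)\quad\text{to}\quad\tilde\tau_t(u)-\tilde\tau_t(0)-I_t(u)+I_t(0).$$

The output $\hat f$ is given by (3). Running time counts real arithmetic operations and evaluations of elementary functions.

**Theorem 3**

*Let the arm be $\Lambda$-bounded, let $0<\xi<1$, and suppose*

$$\varepsilon:=\sqrt{\ln(2/\xi)/T}+\beta\le1.$$

*The learner takes $T\operatorname{poly}(N)$ operations, and with probability at least $1-\xi$,*

$$\sup_{\mathcal X}|\hat f-f|\lesssim\omega(\varepsilon).$$

*Suppose also that $|g|$ is known and that $s_k,|h_k|,|g|\ge1/\Lambda$ for a given $k$. Once $\omega(\varepsilon)\le(\Lambda N/r)^{-c}$ for a suitable absolute $c$, the fitted model yields $g$ and the Plücker coordinates $(z_j,z_j\times p_j)$, $j\le k$, with error $\lesssim\omega(\varepsilon)$, up to a rigid motion and the mirror operation.*

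*Proof:* Each regression has $O(N^2)$ explicit features by Section II.A, which gives the running time.

Condition on the past, the nominal state, and $\phi_t$. Since $f$ is affine in acceleration, the conditional means of $\tilde M_t(u)$ and $\tilde\tau_t(u)$ are

$$M(a_t+u)\quad\text{and}\quad f(a_t+u,\dot a_t,\ddot a_t)+\phi_t,\tag{12}$$

respectively, up to errors $\lesssim\beta$. The deviations from these conditional means are martingale differences with sub-Gaussian parameter $\lesssim1$.

Apply the sub-Gaussian Azuma inequality and a union bound over the $3^N\operatorname{poly}(N)$ averages in (8). With probability at least $1-\xi/3$, (8) holds with a known accuracy $\lesssim\varepsilon$. We use this accuracy in step 1, so (9) holds. Condition on the first $T$ observations from now on.

We treat both regressions together. Let $\mathcal W$ be the space being fitted, and let $W^*$ be $M^*$ or $G^*$. Let $L_tW$ be the array of values, or differences, fitted at time $t$. The linear map $L_t$ is fixed before the dither is drawn. By Proposition 1,

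$$\|W\|_\infty\lesssim\|L_tW\|_2\lesssim\|W\|_\infty\qquad\text{for every }t\text{ and }W\in\mathcal W.\tag{13}$$

Suppose the targets have the form $L_tW^*+y_t+d_t$, where $\|y_t\|_2\lesssim\omega(\varepsilon)$ and the $d_t$ are martingale differences as above. Choose an Auerbach basis $(W_l)$ of $(\mathcal W,\|\cdot\|_\infty)$, that is, a basis of unit vectors whose coordinate functionals have norm one. With probability at least $1-\xi/3$,

$$\Big|\frac1T\sum_{t>T}\langle L_tW_l,d_t\rangle\Big|\lesssim\varepsilon\quad\text{for all }l.$$

For $\Delta=\hat W-W^*$, the normal equations and (13) give

$$\|\Delta\|_\infty^2\lesssim\frac1T\sum_{t>T}\|L_t\Delta\|_2^2=\frac1T\sum_{t>T}\langle L_t\Delta,y_t+d_t\rangle\lesssim\|\Delta\|_\infty\,\omega(\varepsilon).$$

In step 2, the targets have the required form by (9) and (12). Hence $\|\hat M-M\|_\infty\lesssim\omega(\varepsilon)$.

In step 3, $\phi_t$ cancels in the conditional mean. The error from using $\hat M$ is $\lesssim\omega(\varepsilon)$ and is placed in $y_t$, on which no independence assumption was made. Hence $\|\hat G-G\|_\infty\lesssim\omega(\varepsilon)$, and the bound on $\hat f$ follows from (3).

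To recover the axes, note that $\hat M$ and $\hat G$ are known linear combinations of point-mass arms. Lemma 1 therefore gives their coefficients $\hat P_j$ and $\hat\Gamma$ explicitly. Put

$$\hat\eta=\frac{(\hat\Gamma\cdot\hat\Gamma)^{1/2}}{|g|},\qquad\hat g=-\operatorname{Re}\frac{\hat\Gamma}{\hat\eta},\qquad\hat p_j=-\operatorname{Re}\frac{\hat P_j}{\hat\eta}\ \ (j<k),\qquad\hat p_k=0,$$

using either square root.

Let $P_j,\Gamma,\eta,\gamma,p_j,g$ now refer to the comparison arm. For small $\omega(\varepsilon)$ as assumed, this arm has $s_k,|\eta|\ge1/(2\Lambda)$. Lemma 2, applied to $\hat M-M^*$ and $\hat G-G^*$, gives

$$|\hat\Gamma-\Gamma|+|\hat z_j\times(\hat P_j-P_j)|\lesssim\omega(\varepsilon).$$

Since $\Gamma\cdot\Gamma=\eta^2|g|^2$, there is a sign for which $|\hat\eta\mp\eta|\lesssim\omega(\varepsilon)$. With $o=p_k+\operatorname{Re}(\gamma/\eta)\hat z_k$, formula (6) yields

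$$|\hat g\mp g|+\big|\hat z_j\times\big(\hat p_j\mp(p_j-o)\big)\big|\lesssim\omega(\varepsilon)\qquad(j\le k).$$

Finally, $|o|\lesssim1$, and the comparison arm differs from the rotated true arm only in its directions, by $\lesssim\omega(\varepsilon)$. □

## IV. Discussions

With unbiased noise, Theorem 3 gives uniform error of order $T^{-1/6}$ over all $\Lambda$-bounded arms. For each fixed arm, the order is $T^{-1/2}/\rho^2$. The constants are polynomial in $N$, $\Lambda$, and $1/r$ in both cases. Exactly parallel axes do not reduce $\rho$.

No velocity excitation is needed. Cheng *et al.* [1] suggested that slow training trajectories should suffice for fast motion. Theorem 3 makes this quantitative, and shows that the training data need not cover the configuration space either.

The results have the following limits.

- They concern revolute chains obeying (3). Prismatic joints, closed loops, reflected rotor inertia, and load-dependent friction are not covered, except insofar as their effect fits within the bias $\beta$.
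- For a revolute tree of known topology, locking the joints off a root-to-leaf path gives a serial arm. The necessity part of Theorem 1 then applies to each path, but we do not classify trees.
- The dither must be known to the learner and attained at the sampling instants, up to errors absorbed in $\beta$.
- The polynomial exponents are large and have not been optimized. We report no experiments.

## V. Conclusion

The inverse dynamics of a serial revolute arm contain its kinematics, up to the ambiguities listed in Theorem 1. The dynamics themselves are determined near any one pose, by displacing two joints at a time. Together, these facts allow a globally accurate model to be learned in polynomial time from a dithered trajectory, without prior kinematic information or an external sensor.

## Appendix A (Proof of Lemma 2)

Write $z=z_k$ and $s=s_k\le1$. For $V,W\in\mathbb C^3$,

$$\begin{aligned}V\cdot W&=(z\cdot V)(z\cdot W)+\tfrac12\big[(\chi\cdot V)(\bar\chi\cdot W)+(\bar\chi\cdot V)(\chi\cdot W)\big],\\\chi\cdot(V\times W)&=\mathrm i\big[(z\cdot V)(\chi\cdot W)-(z\cdot W)(\chi\cdot V)\big],\\z\cdot(V\times W)&=\tfrac1{2\mathrm i}\big[(\bar\chi\cdot V)(\chi\cdot W)-(\chi\cdot V)(\bar\chi\cdot W)\big].\end{aligned}\tag{A1}$$

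*Step 1: rotations.* Let $Q$ be a product of $m\ge1$ rotations about $z_1,\dots,z_{k-1}$. We claim that

$$|Qz-z|\le2ms,\qquad\|QV\|_s\le Cm^2\|V\|_s,\qquad\|z_j\times V\|_s\le C\|V\|_s\quad(j<k).\tag{A2}$$

Each factor moves $z$ by at most $2s$, which gives the first bound. Let $\theta$ be the angle between $Qz$ and $z$. An Euler-angle decomposition of $Q$ gives

$$|\chi\cdot Qz|=|z\cdot Q\chi|=\sin\theta\le2ms,\qquad|\chi\cdot Q\chi|=1-\cos\theta\le2m^2s^2.$$

The second bound follows by expanding $V=(z\cdot V)z+\frac12(\chi\cdot V)\bar\chi+\frac12(\bar\chi\cdot V)\chi$. The third follows from $z_j\times V=\frac12[E_j(\pi/2)-E_j(-\pi/2)]V$.

*Step 2: observed quantities.* Put $A_i=\chi\cdot V_i$ and $B_i=z\cdot V_i$. By (A1),

$$F_{ij}=\mathrm i\big[B_iw_j+B_jw_i-(z\cdot\zeta_j)A_i-(z\cdot\zeta_i)A_j\big],\qquad F_{ik}=-\mathrm iA_i.\tag{A3}$$

Call $(q_1,\dots,q_{k-1})$ *simple* if at most one entry is nonzero. Taking Fourier coefficients in $q_k$ in (4) shows that, at simple poses,

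$$|A_i|,\quad|B_iw_j+B_jw_i|,\quad|\kappa w_iw_j|,\quad|\chi\cdot R_{k-1}^T\Gamma|\ \le\ C\varepsilon.\tag{A4}$$

Also $|J|=|M_{kk}(0)|\le\varepsilon$ and $V_j(0)=z_j\times P_j$. This proves the lemma if $s=0$.

Assume $s>0$, and choose $\ell<k$ with $|w_\ell(0)|=s$. Then (A4) bounds $s^2|\kappa|$.

*Step 3: gravity.* By (A4), $|\chi\cdot E_\ell(t)\Gamma|\le C\varepsilon$ for all $t$.

- The value $t=0$ bounds $|\chi\cdot\Gamma|$.
- The values $t=\pm\pi/2$ bound $|\chi\cdot(z_\ell\times\Gamma)|$, and hence $s|z\cdot\Gamma|$ by (A1).
- Since $E_\ell(\pi)\Gamma=2(z_\ell\cdot\Gamma)z_\ell-\Gamma$, the value $t=\pi$ bounds $s|z_\ell\cdot\Gamma|$. The first line of (A1) then bounds $s^2|\bar\chi\cdot\Gamma|$.

Thus $\|\Gamma\|_s\le C\varepsilon$.

*Step 4: axes with substantial tilt.* At a simple pose,

$$|w_i|\ge s/4\quad\Longrightarrow\quad\|V_i\|_s\le C\varepsilon.\tag{A5}$$

Indeed, (A4) with $j=i$ bounds $|A_i|$ and $s|B_i|$. For any vector $P$, the derivative $\partial_iR_jP$ is either zero or $Z_i\times R_jP$. Hence $V_i\cdot\zeta_i=0$, and (A1) gives $|\bar\chi\cdot V_i|\le|A_i|+2|B_i|/|w_i|$. This proves (A5).

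*Step 5: the remaining axes.* Removing from $P_j$ its component along $z_j$ changes neither (5) nor the assertion. So assume $P_j\cdot z_j=0$. Then $P_j=V_j(0)\times z_j$, and by (A2) the quantities $\|P_j\|_s$ and $\|V_j(0)\|_s$ are comparable.

By (A5), both are at most $C\varepsilon$ when $|w_j(0)|\ge s/4$, and in particular for $j=\ell$. Consider now $j$ with $|w_j(0)|<s/4$.

If $q_m=t$ is the only nonzero angle and $i<m<k$, then (5) gives

$$\zeta_i=E_m(-t)z_i,\qquad V_i=E_m(-t)\big[V_i(0)+z_i\times(E_m(t)-I)P_m\big].\tag{A6}$$

We also use the triangle inequality for $|x\times y|$ on unit vectors.

Suppose $j<\ell$. Take $m=\ell$ and $t=\pi/2$. Since $z\cdot E_\ell(\pi/2)z=1-s^2$, we have $|z\times E_\ell(\pi/2)z|\ge s$. At this pose, therefore,

$$|w_j|=|z_j\times E_\ell(\pi/2)z|\ge3s/4.$$

By (A5), $\|V_j\|_s\le C\varepsilon$. Equations (A6) and (A2), with the bound on $P_\ell$, give $\|V_j(0)\|_s\le C\varepsilon$.

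Suppose $j>\ell$. Take $m=j$ and $t=\pi$. At this pose $|w_\ell|\ge s-2|w_j(0)|\ge s/2$. Since $(E_j(\pi)-I)P_j=-2P_j$, equations (A5), (A6), and (A2) give

$$\|z_\ell\times P_j\|_s\le C\varepsilon.\tag{A7}$$

Return to $q=0$. We bound the three components of $P_j$ in turn.

- Equation (A4) for the pairs $(\ell,\ell)$ and $(j,\ell)$ gives $s|B_j|\le C\varepsilon$. The second line of (A1), applied to $P_j=V_j(0)\times z_j$, then gives $|\chi\cdot P_j|\le C\varepsilon$.
- By (A7), $s|z\cdot(z_\ell\times P_j)|\le C\varepsilon$. The third line of (A1) gives $s^2|\bar\chi\cdot P_j|\le C\varepsilon$.
- We have $z_j\cdot P_j=0$ and $|z\cdot z_j|\ge1/2$. The first line of (A1) gives $s|z\cdot P_j|\le C\varepsilon$.

Hence $\|P_j\|_s\le C\varepsilon$, and (A2) completes the proof. □

## Appendix B (Proof of Lemma 3)

Write $\langle F\rangle=T^{-1}\sum_tF(a_t)$. By (8) and interpolation, we can estimate $\langle\mathrm e^{\mathrm i\sigma\cdot q}M(q+v)\rangle$ with error $\lesssim\varepsilon$, for every $v$ with at most two nonzero entries. The same holds for Fourier coefficients in those two entries.

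*Step 1: twist angles.* By (7),

$$\cos\alpha_i=\langle\overline M_{i,i+1}\rangle\big/\langle M_{i+1,i+1}\rangle,$$

and the denominator is at least $1/\Lambda$. Clip its estimate from below at $1/\Lambda$, and clip the estimated ratio to $[-1,1]$. This gives $\hat\alpha_i\in[0,\pi]$ with $|\cos\hat\alpha_i-\cos\alpha_i|\le\varepsilon_1$, for a known $\varepsilon_1\lesssim\varepsilon$.

Put $\delta=\varepsilon_1^{1/3}$. If $\delta>1/4$, then $1\lesssim\omega(\varepsilon)$ and any output suffices. Otherwise,

$$|\sin^2\hat\alpha_i-\sin^2\alpha_i|\le2\delta^3\le\delta^2/2.$$

Call link $i<N$ *bent* if $\sin\hat\alpha_i>\delta$, and *straight* otherwise.

For a straight link, $\sin\alpha_i\le2\delta$, and $\cos\hat\alpha_i$ has the correct sign. For a bent link, the two sines are within a factor of two, so

$$\sin\alpha_i\ge s_*:=\max\{\rho,\delta/2\},\qquad|\hat\alpha_i-\alpha_i|\le C\varepsilon_1/s_*.\tag{B1}$$

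The last bound follows from the mean value theorem and the concavity of sine on $[0,\pi]$.

*Step 2: straightening.* For each bent link, define the unit vectors

$$v_i^-=\frac{z_i-\cos\alpha_i\,z_{i+1}}{\sin\alpha_i},\qquad v_i^+=\frac{z_{i+1}-\cos\alpha_i\,z_i}{\sin\alpha_i}.$$

For consecutive bent links $i<j$, put

$$\Phi_{ij}(q)=R_iv_i^-\cdot R_j\big(v_j^++\mathrm i\,z_j\times v_j^+\big).$$

For each straight link $m$ in turn, apply to $z_{m+1},\dots,z_N$ the smallest rotation that makes $z_{m+1}$ parallel to $z_m$. Denote the resulting list, and its associated quantities, by a superscript $\circ$. Let $d$ be the sum of $\sin\alpha_m$ over the straight links.

Every direction moves by at most $Cd$. The two directions of a bent link always move together, so $v_i^\pm$ also move by at most $Cd$. Hence $\|\Phi_{ij}-\Phi_{ij}^\circ\|_\infty\le CNd$.

In the straightened list, directions $i+1,\dots,j$ are parallel. Therefore

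$$\Phi_{ij}^\circ(q)=\mathrm e^{-\mathrm i\sigma\cdot q}\Phi_{ij}^\circ(0),\qquad|\Phi_{ij}^\circ(0)|=1,$$

where $\sigma_m=z_m^\circ\cdot z_j^\circ$ for $i<m\le j$, and $\sigma_m=0$ otherwise. These signs are known from Step 1.

*Step 3: phases.* Let $H=\overline M_{i,j+1}-\cos\alpha_i\,\overline M_{i+1,j+1}$. By (7),

$$H=M_{j+1,j+1}\sin\alpha_i\ R_iv_i^-\cdot\big(\cos\alpha_j\,Z_j+\sin\alpha_j\,R_jv_j^+\big).$$

Only $R_jv_j^+$ depends on $q_j$, so

$$\Psi(q):=\frac1\pi\int_0^{2\pi}\mathrm e^{\mathrm it}H(q+te_j)\,dt=M_{j+1,j+1}(q)\sin\alpha_i\sin\alpha_j\,\Phi_{ij}(q).$$

This expression displaces only joints $j$ and $j+1$. Using $\cos\hat\alpha_i$ in $H$, we can thus estimate $\langle\mathrm e^{\mathrm i\sigma\cdot q}\Psi\rangle$ with error $\lesssim\varepsilon$.

The weights $M_{j+1,j+1}(a_t)$ are positive. By Step 2,

$$\langle\mathrm e^{\mathrm i\sigma\cdot q}\Psi\rangle=\langle M_{j+1,j+1}\rangle\sin\alpha_i\sin\alpha_j\,\big(\Phi_{ij}^\circ(0)+O(Nd)\big).$$

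Normalize the estimate to unit modulus, choosing any phase if it is zero. For $|y|=1$ we have $\big|x/|x|-y\big|\le2|x-y|$. Hence the result satisfies

$$|\hat\Phi_{ij}-\Phi_{ij}^\circ(0)|\lesssim d+\varepsilon/s_*^2.\tag{B2}$$

*Step 4: assembly.* Start from any unit vector $\hat z_1$. At a straight link $m$, set $\hat z_{m+1}=\operatorname{sign}(\cos\hat\alpha_m)\hat z_m$. At a bent link $j$, set

$$\hat z_{j+1}=\cos\hat\alpha_j\,\hat z_j+\sin\hat\alpha_j\,\hat v_j^+,$$

where $\hat v_j^+\perp\hat z_j$ is a unit vector. It is arbitrary at the first bent link. At later ones, it is the unique choice that gives the phase $\hat\Phi_{ij}$ at $q=0$.

With the exact bent twists and the phases $\Phi^\circ_{ij}(0)$, this procedure returns $\mathbf z^\circ$ up to a rotation. Changing one bent twist or one phase by an angle $\theta$ rotates a terminal part of the list rigidly by $\theta$. The errors in (B1) and (B2) therefore add. For some $Q\in SO(3)$,

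$$\max_i|\hat z_i-Qz_i|\lesssim d+\varepsilon/s_*^2.$$

We may take $\varepsilon_1\ge\varepsilon$, so that $\varepsilon/s_*^2\le4\omega(\varepsilon)$. If $\rho>2\delta$, every straight link has $\sin\alpha_m=0$, so $d=0$. If $\rho\le2\delta$, then $d\le2N\delta\le8N\omega(\varepsilon_1)\lesssim\omega(\varepsilon)$. This proves the error bound.

The algorithm evaluates at most $N$ sign vectors $\sigma$ and polynomially many averages, so it takes $T\operatorname{poly}(N)$ operations. □
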